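# Intrinsic formation of all algebraic shapes on spheres of dimension at least two using exogenous agents

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines which formations can be produced by the inter-agent graph alone. Identical agents on the sphere $S^n$, $n\ge2$, repel their neighbors in an undirected unweighted graph through a common positive analytic gain, and exogenous agents obeying the same law may be added. For the forward problem, we show that a formation reached from almost every initial state with constant gain has algebraic inner products. For the inverse problem, we prove the converse: on a suitable graph, any such formation is reached exactly, up to an orthogonal transformation, from almost every initial state. One graph serves all gains whose logarithmic derivative obeys a prescribed bound. For fixed dimension and gain bound, approximating a formation of $N\ge n+1$ agents within a small error $\varepsilon=e^{-L}$ takes $\Theta(N+NL/\log(NL))$ links in the worst case.

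**Keywords** multi-agent system, intrinsic formation control, exogenous system, reduced attitude, almost global stability

## 1 Introduction

Most formation controllers store the desired displacements, distances or bearings and feed back the corresponding errors [1]. Intrinsic formation control dispenses with these data. All agents run one simple law, and the pattern arises from the geometry of the state space and the connection topology. Song et al. [2] asked whether a desired formation can be obtained in this way by choosing a suitable graph.

The known answers concern highly symmetric patterns. In [2], repulsion on a ring was shown to give antipodal or great-circle formations on $S^2$, almost globally when the ring is undirected. Zhang et al. obtained the regular tetrahedron for a large family of gains [3], and then local stability of all five Platonic solids [4]. They noted in [4] that an almost global analysis becomes intractable for larger groups, because it requires all equilibria. The differential game of [5] is also restricted to Platonic solids. Attraction cannot help, since with constant gain it gives almost global consensus on every connected graph when $n\ge2$ [6]. Xu et al. [7] enlarged the range of formations for linear agents by adding an exogenous system. In their design, however, the kernel of the state weight is the line spanned by the desired formation, so the target is again stored in real parameters.

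We combine the idea of an exogenous system with the original requirement that only the graph be designed. Our exogenous system consists of additional agents that run the repulsive law of [2,4], with no weights, leaders or reference directions. For every $n\ge2$ we obtain two results.

First, with constant gain, a formation is the almost global limit on some graph if and only if its inner products are algebraic numbers (Theorem 2). No symmetry is needed. Moreover, one graph produces exactly the same formation for all positive analytic gains $g$ with $|g'|\le\Lambda g$, where $\Lambda$ is prescribed. This answers the question of [2] when exogenous agents are allowed. Second, every formation can be approximated, and we find the worst-case number of links up to a factor depending only on $n$ and $\Lambda$, for $N\ge n+1$ and small errors (Theorem 3).

The closest results outside control are the universality theorems for linkages and point configurations [8–11], and Maehara's theorem on algebraic distances in rigid unit-distance graphs [12]. They describe the configurations that satisfy all constraints. They do not exclude stable equilibria that violate the constraints, which is the main difficulty here. From this tradition we take von Staudt's constructions of sums and products. We also use the double cover of a signed graph [13], Shannon's counting argument [14] and Brauer's table method [15]. An induction that removes the last added vertices first appears in a related form for triangulated formations in [16]. The new ingredients are springs whose rest angles do not depend on the gain, and tethers that remove all unwanted stable equilibria while exerting no force at the desired one.

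Section 2 states the problem. Section 3 gives necessary conditions and reduces the equilibrium analysis to spring networks. Section 4 designs the graph, and Section 5 contains examples. Table 1 collects the notation.

**Table 1** Notations

| Notation | Definition |
|---|---|
| $d(x,y)$ | Angle between $x,y\in S^n\subset\mathbb R^{n+1}$ |
| $e=(e_0,\dots,e_n)$ | Standard basis of $\mathbb R^{n+1}$ |
| $z^k$ | Coordinate $\langle z,e_k\rangle$ of a point $z\in S^n$ |
| $[z]$ | Unit vector in the direction of $z\ne0$ |
| within $\delta$ (for tuples) | Corresponding points are at angle at most $\delta$ |
| $c,\ C$ | Positive constants that may change from line to line |

## 2 Problem formulation

Let $n\ge2$ and $N\ge2$, and let $p=(p_1,\dots,p_N)\in(S^n)^N$ be the desired formation. Let $G=(V,\mathcal E)$ be a finite simple undirected graph with $\{1,\dots,N\}\subseteq V$. The other vertices are the *exogenous agents*, and the edges are called *links*. Every agent $i\in V$, with neighbor set $\mathcal N_i$, obeys

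$$\dot x_i=-\sum_{j\in\mathcal N_i}g(\langle x_i,x_j\rangle)\big(x_j-\langle x_i,x_j\rangle x_i\big),\qquad x_i\in S^n. \tag{1}$$

A *gain* $g$ is a positive real analytic function on $[-1,1]$. For $\Lambda\ge0$, let $\mathcal G_\Lambda$ be the set of gains with $|g'|\le\Lambda g$. Every gain belongs to some $\mathcal G_\Lambda$. For $n=2$, (1) is the reduced attitude system of [4], and $g\equiv1$ gives that of [2].

System (1) is the negative gradient flow of

$$E(x)=\sum_{ij\in\mathcal E}\int_{-1}^{\langle x_i,x_j\rangle}g(t)\,dt. \tag{2}$$

By completing the square, it is also the optimal closed loop for $\dot x=u$ and the index $\frac12\int_0^T(|u|^2+|\nabla E|^2)\,dt+E(x(T))$. This index contains only the graph and the gain.

A *second-order point* is a critical point of $E$ with positive semidefinite Hessian. A state *has shape* $p$ if $x_i=Rp_i$ for $i=1,\dots,N$ and some $R\in O(n+1)$. The freedom in $R$ is unavoidable, because (1) is $O(n+1)$-equivariant.

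**Definition 1.** For a given gain, $G$ *realizes* $p$ if the solution of (1) converges to a state of shape $p$ for almost every initial state in $(S^n)^V$. It *strongly realizes* $p$ if every second-order point is a global minimizer of $E$ and has shape $p$.

We use two standard facts about analytic gradient flows on compact manifolds.

(I) Every solution converges to a critical point [17], and every local minimizer is a Lyapunov stable equilibrium [18].

(II) Almost every solution converges to a second-order point. Indeed, for a diffeomorphism, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set [19]. This applies to the time-one map.

Thus strong realization implies realization, and almost every limit is Lyapunov stable.

Conversely, if $G$ realizes $p$, then *every global minimizer has shape $p$*. Solutions starting near a minimizer stay near it, almost all of them converge to states of shape $p$, and these states form a closed set. Since the components of $G$ can be rotated independently, agents $1,\dots,N$ then lie in one component. The other components may be deleted.

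## 3 Forward problem: description of the stable equilibria

### 3.1 Necessary conditions

We begin with three restrictions that hold for every graph. Put

$$L=\log(1/\varepsilon),\qquad m^*(N,\varepsilon)=N+\frac{NL}{\log(NL)}.$$

**Theorem 1** (Limits of graph design).

(a) If a graph realizes $p$ with $g\equiv1$, then all $\langle p_i,p_j\rangle$ are algebraic.

(b) If one graph realizes $p$ with every gain, then $p_i=\pm p_1$ for all $i$.

(c) There are $c>0$ and $\varepsilon_0\in(0,1/e)$, depending only on $n$, with the following property. Let $N\ge n+1$ and $\varepsilon\le\varepsilon_0$, and fix a gain. If every $p$ is within $\varepsilon$ of a formation realized by a graph with at most $m$ links, then $m\ge c\,m^*(N,\varepsilon)$.

*Proof.* We may take all graphs connected.

(a) Here $E$ is a polynomial with integer coefficients. The set of values of $\langle x_i,x_j\rangle$ at global minimizers is therefore defined by a first-order formula over $\mathbb Q$. By the Tarski–Seidenberg theorem [20], it is defined by finitely many sign conditions on rational polynomials. It is the single point $\langle p_i,p_j\rangle$, which must be algebraic.

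(b) Take $g(t)=\beta e^{-\beta(1+t)}$, so that a link has energy $1-e^{-\beta(1+t)}$. Let $k$ be the largest number of links in a bipartite subgraph. Placing its two sides at opposite poles gives $\min E\le|\mathcal E|-k$.

As $\beta\to\infty$, a subsequence of minimizers converges to a state $x$ of shape $p$. The energy of each link whose ends are not antipodal in $x$ tends to 1. Hence at least $k$ links have antipodal ends, and they form a largest bipartite subgraph. This subgraph is connected and spanning, since otherwise a link between two of its components could be added. So $x_v=\pm x_1$ for all $v$.

(c) Connectedness gives $m\ge N-1$ and $|V|\le m+1$. Up to relabeling exogenous agents there are at most $(m+1)^{2m}$ graphs, and each realizes at most one shape. The group $O(n+1)$ has an $\varepsilon$-net with at most $(C/\varepsilon)^{n(n+1)/2}$ elements. So the formations within $\varepsilon$ of a given shape have normalized volume at most

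$$(C/\varepsilon)^{n(n+1)/2}(C\varepsilon)^{nN}\le(C'\varepsilon)^{nN/2}\le e^{-NL/2},$$

provided $\varepsilon_0$ is small. Thus $4m\log(m+1)\ge NL$, which gives $m\ge NL/(4\log(NL))$. ∎

### 3.2 Equilibria of long chains

Fix $\Lambda$ and $g\in\mathcal G_\Lambda$, and rescale time so that $g(-1)=1$. Constants in this subsection depend only on $\Lambda$. Define

$$\psi(s)=\int_{-1}^{-\cos s}g(t)\,dt .$$

Then $\psi'(s)=g(-\cos s)\sin s$ and $\psi''(s)=g(-\cos s)\cos s+g'(-\cos s)\sin^2s$. Since $|(\log g)'|\le\Lambda$, we have $|\psi''|\le C$, and there is $s_0=s_0(\Lambda)\in(0,\pi/2)$ such that

$$\tfrac12\le\psi''\le2\ \text{ on }[0,s_0],\qquad \psi'\ge c\ \text{ on }[s_0,\pi-s_0],\qquad \psi''\le-c\ \text{ on }[\pi-s_0,\pi]. \tag{3}$$

For the moment we also allow attractive links. A *signed graph* has signs $\sigma_{uv}=\pm1$ and energy $\sum\psi(d(x_u,\sigma_{uv}x_v))$. This equals (2) when all signs are $-1$. A *force* is the negative gradient of part of the energy with respect to one agent.

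A *chain* is a path between distinct vertices $u,v$ whose interior vertices have degree two. Its sign $\sigma$ is the product of the signs of its links. After changing the signs of the states along it, a chain of $m$ links has states $y_0=x_u,\ y_1,\dots,y_m=\sigma x_v$ and energy $\sum_j\psi(d(y_{j-1},y_j))$.

**Lemma 1** (Straight chains). There is $m_0=m_0(\Lambda)\ge\pi/s_0$ such that, at every second-order point of a signed graph, every chain with $m\ge m_0$ links is *straight*. That is, $\theta=d(x_u,\sigma x_v)<\pi$, and the $y_j$ divide the shortest arc from $x_u$ to $\sigma x_v$ into equal parts. The chain then has energy $m\psi(\theta/m)$.

*Proof.* Let $s_j=d(y_{j-1},y_j)$. Force balance at the interior vertices shows that $\psi'(s_j)=T$ does not depend on $j$. If $T>0$, consecutive arcs continue one another. If $T=0$, every $s_j$ is $0$ or $\pi$. In both cases we can choose coordinates so that

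$$y_j=\cos a_j\,e_0+\sin a_j\,e_1,\qquad a_j=s_1+\dots+s_j .$$

Move the interior vertices along this circle so that $a_i-a_{i-1}$ grows at rate 1 and the other differences shrink at rate $1/(m-1)$. The second derivative of the energy is at most $\psi''(s_i)+C/(m-1)$. By (3), all $s_i<\pi-s_0$ when $m$ is large. This settles the case $T=0$.

Let $T>0$ and suppose $a_m\ge\pi$. Let $k$ be the first index with $a_k\ge\pi$, so that $0<a_{k-1}<\pi\le a_k<2\pi$. Rotate $y_1,\dots,y_{k-1}$ by an angle $\phi$ in the $(e_1,e_2)$-plane, which exists because $n\ge2$. Only link $k$ changes its length, and the second derivative of the energy at $\phi=0$ is

$$g(-\cos s_k)\sin a_{k-1}\sin a_k .$$

If $a_k>\pi$ this is negative, which is impossible. If $a_k=\pi$ it vanishes, so the velocity of the rotation lies in the kernel of the semidefinite Hessian. But the force of link $k$ on $y_k=-e_0$ has size $T$ and rotates with $\phi$, while all other forces on this vertex stay fixed. The gradient thus has a nonzero derivative, a contradiction.

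Hence $a_m<\pi$. Some $s_j$ is at most $\pi/m$, so $T\le C/m$. For large $m$, (3) puts every $s_j$ in $[0,s_0]$, where $\psi'$ is injective. So all $s_j$ are equal. ∎

**Lemma 2** (Removal of attractive links). Let $H$ be a simple signed graph without isolated vertices. There is a simple graph $G$ with only repulsive links, containing the vertices of $H$ and having at most $C|\mathcal E(H)|$ links, with the following property. For every $g\in\mathcal G_\Lambda$, each second-order point of $E_G$ restricts to a second-order point of $E_H$, and $E_G=2E_H$ there.

*Proof.* Replace each vertex $v$ by two vertices $v^+=v$ and $v^-$. Replace a negative link $uv$ by $u^+v^+$ and $u^-v^-$, and a positive link by $u^+v^-$ and $u^-v^+$. Fix an odd $m\ge m_0$, and join $v^+$ to $v^-$ by $K\deg v$ chains of $m$ links. All these links are repulsive.

Put $a_v=x_{v^+}$, $b_v=-x_{v^-}$ and $r_v=d(a_v,b_v)$. The energy of the links outside the new chains is invariant under exchanging $a$ and $b$. Their forces on $a_v$ and $b_v$ are therefore $F_v(a,b)$ and $F_v(b,a)$ for one map $F_v$ with values in $\mathbb R^{n+1}$. The force of a link is bounded and Lipschitz in its ends, so

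$$|F_v|\le C\deg v,\qquad |F_v(a,b)-F_v(b,a)|\le C\deg v\cdot\max_ur_u .$$

At a second-order point the new chains are straight. They pull $a_v$ and $b_v$ toward each other with forces of size

$$T_v=K\deg v\cdot\psi'(r_v/m)\ge K\deg v\cdot r_v/(2m).$$

Force balance gives $r_v\le2mC/K$, which is below $\pi/2$ for large $K$. The two pulls then differ by a vector of length $2T_v\cos(r_v/2)\ge T_v$. Subtracting the two balance equations gives $r_v\le(2mC/K)\max_ur_u$. For $K>2mC$ it follows that $a=b$.

On the submanifold where $a=b$ and the new chains are straight, $E_G=2E_H(a)$. A second-order point remains one after restriction to a submanifold containing it. ∎

### 3.3 Reduction to spring networks

A *spring network* is a finite multigraph without loops or isolated vertices. Each edge $j$, called a *spring*, has a positive integer weight $w_j$ and a rest angle $\alpha_j\in(0,\pi)\cap\pi\mathbb Q$. Given positions of the vertices on $S^n$, let $\theta_j$ be the angle between the ends of $j$. At an end $v$, let $u_j$ be the unit tangent vector pointing toward the other end.

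A state is *admissible* if all $\theta_j\in(0,\pi)$ and it is equipped with *tensions* $\tau_j=\kappa_j(\theta_j-\alpha_j)$, where $\kappa_j\in[\frac12,2]$, such that at every vertex $v$

$$\sum_{j\ni v}w_j\tau_ju_j=0, \tag{4}$$

$$\sum_{j\ni v}w_j\Big(2\langle u_j,\xi\rangle^2+\tau_j\cot\theta_j\,\big(|\xi|^2-\langle u_j,\xi\rangle^2\big)\Big)\ge0\quad\text{for all }\xi\perp x_v. \tag{5}$$

Note that $|\tau_j|\le2\pi$. Also $-2(\pi-\theta_j)\le\tau_j\le2\theta_j$ gives $\tau_j\cot\theta_j\le2$. So each summand of (5) is at most $2w_j|\xi|^2$.

A network containing the vertices $1,\dots,N$ *determines* $p$ if every admissible state has zero tensions and shape $p$. This notion does not involve the gain.

**Proposition 1** (From springs to links). Suppose a spring network of total weight $W$ determines $p$. For each $\Lambda$ there is a graph with at most $CW$ links that strongly realizes $p$ for all $g\in\mathcal G_\Lambda$. The constant $C$ depends only on $\Lambda$ and the set of rest angles.

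*Proof.* Choose an integer $M$ such that $k=M\alpha/\pi$ and $l=M-k$ are integers at least $m_0$ for every rest angle $\alpha$. Replace a spring of weight $w$ and rest angle $\alpha$ by $wkl$ positive chains of $k$ links and $wkl$ negative chains of $l$ links. Call the resulting signed graph $H$.

At a second-order point of $E_H$ all these chains are straight. In particular $\theta_j<\pi$ and $\pi-\theta_j<\pi$. The states with straight chains form a submanifold parametrized by the original vertices. On it $E_H=M\sum_jw_jU_j(\theta_j)$, where, for the values $k,l$ of spring $j$,

$$U_j(\theta)=\frac{kl}M\Big(k\,\psi\Big(\frac\theta k\Big)+l\,\psi\Big(\frac{\pi-\theta}l\Big)\Big).$$

Since $\alpha_j/k=(\pi-\alpha_j)/l=\pi/M$, we have $U_j'(\alpha_j)=0$ for every gain. By (3),

$$U_j''(\theta)=\frac lM\psi''\Big(\frac\theta k\Big)+\frac kM\psi''\Big(\frac{\pi-\theta}l\Big)\in[\tfrac12,2].$$

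The Hessian of $\theta_j$ with respect to one end is $\cot\theta_j\,(|\xi|^2-\langle u_j,\xi\rangle^2)$. Hence the state is admissible with $\tau_j=U_j'(\theta_j)$, so it has shape $p$ and all $\theta_j=\alpha_j$.

Thus all second-order points of $E_H$ have shape $p$ and the same energy. By Lemma 2, the same holds for $G$. A global minimizer is one of these points, so all of them are global minimizers. ∎

## 4 Inverse problem: graph design

By Proposition 1, it is enough to design a spring network. We do this in three steps.

In step 1, we build an orthonormal frame, together with tethers that confine any vertex to a small region relative to the frame.

In step 2, we add springs whose local solution is the desired formation, and show that the tethers make this solution the only one.

In step 3, we arrange such springs into an arithmetic circuit that attains the lower bound of Theorem 1(c).

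### 4.1 Step 1: design of the frame and the tethers

A *frame* consists of vertices $f_0,\dots,f_n$ joined pairwise by springs of rest angle $\pi/2$ and a common weight $w$. We also write $f=(f_0,\dots,f_n)$ for their positions.

**Lemma 3** (Frame). For each sufficiently small $\delta>0$ there is $K=K(n,\delta)$ with the following property. Suppose the other springs at each frame vertex have total weight at most $w/K$. Then in every admissible state, $f$ is within $\delta$ of $e$ after an orthogonal transformation. If those other springs have zero tension, then $f$ is exactly orthonormal.

*Proof.* Consider the $n$ frame springs at $x=f_i$, indexed by $j\ne i$. Put $\gamma=\max_j|\theta_j-\pi/2|$ and $\mu=-\sum_j\tau_j\cot\theta_j$. Every term of $\mu$ is nonnegative, and $\mu\ge\frac12\gamma\tan\gamma$. Fix $\gamma_0>0$ and suppose $\gamma\ge\gamma_0$. Then $\mu\ge\gamma_0^2/2$ and $|\cot\theta_j|\le2\mu/\gamma_0$ for all $j$.

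Choose a unit vector $\nu$ orthogonal to the $n$ vectors $f_j$, $j\ne i$. Set $h=\langle\nu,x\rangle$ and $\xi=\nu-hx$, so that $\langle u_j,\xi\rangle=-h\cot\theta_j$. The inner product of (4) with $\xi$ gives $|h|\mu\le2\pi/K$. Hence

$$|h|\le\frac{4\pi}{K\gamma_0^2},\qquad|\langle u_j,\xi\rangle|\le\zeta:=\frac{4\pi}{K\gamma_0}.$$

Now (5) gives $0\le2n\zeta^2-\mu(1-h^2-\zeta^2)+2/K$, which is false for large $K$. So all frame angles are within $\gamma_0$ of $\pi/2$. The first claim follows by taking $\gamma_0$ small.

For a nearly orthonormal frame the $u_j$ are linearly independent, so (4) gives the second claim. ∎

Next we attach a vertex $v$ to $n+1$ *reference vertices* $f_0,\dots,f_n$. Choose a center $q\in S^n$, let $I=\{k:q^k\ne0\}$, and let $\sigma_k$ be the sign of $q^k$. For $k\in I$ choose $\beta_k\in(0,\pi/2)\cap\pi\mathbb Q$ with $\cos\beta_k<|q^k|$.

The *tether* has one *arm* for each $k\in I$. The arm is a new vertex with exactly two springs, of equal weight. One goes to $v$ and has rest angle $\beta_k/2$. The other goes to $f_k$ and has rest angle $\beta_k/2$ if $\sigma_k=1$, or $\pi-\beta_k/2$ if $\sigma_k=-1$. At the new vertex, this second spring acts as a spring of rest angle $\beta_k/2$ to $\sigma_kf_k$. The *cell* of the tether is

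$$D(f)=\{z\in S^n:\langle z,\sigma_kf_k\rangle\ge\cos\beta_k\text{ for all }k\in I\}.$$

A point is *strictly inside* the cell if all these inequalities are strict. The center $q$ is strictly inside $D(e)$. By compactness, $D(e)$ shrinks to $\{q\}$ as $\cos\beta_k\uparrow|q^k|$ for all $k\in I$.

**Lemma 4** (Tether).

(a) In an admissible state, let $d_k=d(x_v,\sigma_kf_k)$. If $d_k\le\beta_k$, both springs of arm $k$ have zero tension. If $d_k>\beta_k$, the arm lies along a shortest arc from $x_v$ to $\sigma_kf_k$ and pulls $x_v$ with tension $\tau_k\ge(d_k-\beta_k)/4$.

(b) For each $\eta>0$ there are $\delta>0$ and positive integers $w_k$ such that the following holds for every integer $\ell\ge1$. Give arm $k$ the weight $\ell w_k$, and let the other springs at $v$ have total weight at most $\ell$. Then in every admissible state with $f$ within $\delta$ of $e$, the point $x_v$ is within $\eta$ of $D(e)$.

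*Proof.* By permuting indices and changing signs, we may assume $0\in I$ and all $\sigma_k=1$.

(a) Let the two springs of the arm have angles $\theta,\theta'$, tensions $\tau,\tau'$, and directions $u,u'$ at their common vertex. If both tensions vanish, then $d_k\le\theta+\theta'=\beta_k$. Otherwise (4) gives $u'=\pm u$, and (5) with $\xi\perp u$ gives

$$\tau\cot\theta+\tau'\cot\theta'\ge0 .$$

If $u'=u$, then $\tau'=-\tau$, say with $\tau>0$. Then $\theta>\beta_k/2>\theta'$, which contradicts the inequality. So $u'=-u$ and $\tau'=\tau$, and the inequality becomes $\tau\sin(\theta+\theta')\ge0$. A negative tension would give $\theta+\theta'<\beta_k<\pi$, again a contradiction. Thus $\tau>0$ and $\beta_k<\theta+\theta'\le\pi$. It follows that $d_k=\theta+\theta'$ and $2\tau\ge(d_k-\beta_k)/2$.

(b) Take $w_0=KK_0$, and $w_k=K$ for $k\ne0$. By (4) at $v$, we have $\tau_0\le2\pi(n+1)/K_0$. Using (a), fix $K_0$ so large that $d_0\le\beta'$ for some $\beta'<\pi/2$ independent of $K$.

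Suppose the claim fails along a sequence with $K\to\infty$ and $\delta\to0$. Pass to a subsequence with $x_v\to z\notin D(e)$. Then $z^0>0$, so $z\ne-e_k$ for all $k$. The force of arm $k$ on $v$, divided by $K\ell$, is therefore a bounded nonnegative multiple of $f_k-\langle f_k,x_v\rangle x_v$. Along a further subsequence, (4) gives in the limit

$$\sum_{k\in I}\omega_ke_k=\lambda z,\qquad\omega_k\ge0 .$$

By (a), $\omega_k=0$ if $z^k>\cos\beta_k$, and $\omega_k>0$ if $z^k<\cos\beta_k$. Some $\omega_k$ is positive because $z\notin D(e)$, so $\lambda\ne0$. From $\lambda z^0=\omega_0\ge0$ we get $\lambda>0$. Every nonzero coordinate of $z$ thus has $k\in I$ and $\omega_k>0$, and so satisfies $0<z^k\le\cos\beta_k<q^k$. This contradicts $|z|=|q|$. ∎

### 4.2 Step 2: design of the springs that fix the formation

A *block* consists of a set $B$ of vertices and $n|B|$ springs of weight one, each with an end in $B$. The ends outside $B$ are its *inputs*. The vertices and the inputs have *nominal positions*. There, every spring must have its rest angle, and the Jacobian of the $n|B|$ angles with respect to $x_B$ must be invertible.

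By the implicit function theorem, for inputs $z$ near their nominal positions there is a locally unique, continuous solution $x_B=\Phi(z)$ with all springs at rest. We give each vertex of $B$ one tether, centered at its nominal position, with reference vertices outside $B$.

**Lemma 5** (Tethered blocks are exact). For each block there is $\rho>0$, independent of the tethers, such that $\Phi$ is defined within $\rho$ of the nominal inputs and the following holds. Suppose that in an admissible state:

(i) the inputs $z$, the positions $x_B$ and the positions $\Phi(z)$ are within $\rho$ of nominal;

(ii) each point of $\Phi(z)$ is strictly inside the corresponding cell $D(f)$;

(iii) all springs at $B$ other than those of the block and its tethers have zero tension.

Then $x_B=\Phi(z)$, and all springs of the block and its tethers have zero tension.

*Proof.* Let $x^*=\Phi(z)$, and put $\xi_v=x_v^*-\langle x_v^*,x_v\rangle x_v$ for $v\in B$. Let $\Theta=(\theta_j-\alpha_j)_j$ be the vector of angle errors of the block. Taylor's formula gives $D\Theta[\xi]=-\Theta+O(|\xi|^2)$. For small $\rho$ the Jacobian is uniformly invertible, so $|\Theta|\ge c|\xi|$. The inner product of the forces of the block's springs with $\xi$ is

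$$-\sum_j\tau_jD\theta_j[\xi]\ge\tfrac12|\Theta|^2-C|\Theta||\xi|^2 .$$

For small $\rho$ this is positive unless $\xi=0$.

Now consider an arm at $v$ with nonzero tension, and write $a=\sigma_kf_k$. By (i) and (ii), $x_v\ne-a$. By Lemma 4(a), the force of the arm is a positive multiple of $a-\langle a,x_v\rangle x_v$. The inner product of this vector with $\xi_v$ is

$$\langle a,x_v^*\rangle-\langle a,x_v\rangle\langle x_v,x_v^*\rangle>0,$$

because $\langle a,x_v^*\rangle>\cos\beta_k>\max(0,\langle a,x_v\rangle)$ and $0\le\langle x_v,x_v^*\rangle\le1$.

By (4) and (iii), all these inner products sum to zero. Hence $\xi=0$ and $x_B=x^*$. Lemma 4(a) then shows that the arms have zero tension. ∎

We next construct the blocks. A real number $t$ is represented by the point $[e_0+te_1]$. The *value* of a point $z$ near $e_0$ is $z^1/z^0$.

**Lemma 6** (Arithmetic blocks). There are blocks of the following kinds. Each has inputs $f_0,\dots,f_n$ with nominal positions $e_0,\dots,e_n$.

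(a) Given $q_1,\dots,q_s\in S^n$ with algebraic coordinates, there is a block with no further inputs that has distinct vertices with nominal positions $q_1,\dots,q_s$.

(b) A *gate* has four further inputs, nominally at $e_0$. If $f=e$ and these inputs have values $t_1,\dots,t_4$, then $\Phi$ places its result vertex at $[e_0+(t_1t_2+t_3t_4)e_1]$.

(c) An *output block* has $n$ further inputs, nominally at $e_0$. If $f=e$ and these inputs have values $t_1,\dots,t_n$, then $\Phi$ places its result vertex at $[e_0+\sum_{k\ge1}t_ke_k]$.

*Proof.* The basic operation adds a vertex with springs of rest angle $\pi/2$ to $n$ earlier vertices whose positions are linearly independent. Either of the two common normals may be chosen as its nominal position. We can also add the point $[e_0+e_k]$, using a spring of rest angle $\pi/4$ to $f_0$ and springs of rest angle $\pi/2$ to the $f_j$ with $j\ne0,k$. In both operations the $n$ new angles have an invertible Jacobian with respect to the new vertex. Any sequence of these operations therefore gives a block.

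For $k\ge2$, represent a point $(X,Y)$ of the plane by $\pm[e_0+Xe_1+Ye_k]$, and a line by its normal in $\operatorname{span}(e_0,e_1,e_k)$. The axes and the line at infinity are represented by $f_k$, $f_1$ and $f_0$. Using the other $n-2$ vertices $f_j$ as neighbors, the basic operation joins two distinct points or intersects two distinct lines. So it also draws parallels. Let $\lambda_0$ be the line through $(1,0)$ and $(0,1)$. Given $(t,0)$ and $(t',0)$, von Staudt's constructions are as follows.

- The parallel to $\lambda_0$ through $(t,0)$ meets the $Y$-axis at $(0,t)$. Parallels to the axes then give $(t',t)$.
- The parallel to $\lambda_0$ through $(t',t)$ meets the $X$-axis at $(t+t',0)$.
- The parallel through $(0,t)$ to the line joining $(0,0)$ and $(1,1)$ meets the $X$-axis at $(-t,0)$.
- The parallel through $(0,t)$ to the line joining $(0,1)$ and $(t',0)$ meets the $X$-axis at $(tt',0)$.

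None of these steps degenerates for any real $t,t'$. Hence every integer polynomial can be evaluated.

From numbers $t_1,\dots,t_n$, the first construction gives the points $[e_0+t_ke_k]$. The vector $[e_k-t_ke_0]$ is orthogonal to this point and to the $e_j$ with $j\ne0,k$. These $n$ vectors are independent, and their common normal is $\pm[e_0+\sum t_ke_k]$.

An input $z$ near $e_0$ with value $t$ is read by two basic operations. The normal to $z,e_2,\dots,e_n$ is $[e_1-te_0]$, and the normal to this vector and $e_2,\dots,e_n$ is $[e_0+te_1]$. This proves (b) and (c).

For (a), let $a$ be a real algebraic number with minimal polynomial $Q\in\mathbb Z[t]$. Add a vertex with nominal position $[e_0+ae_1]$ and only $n-1$ springs, of rest angle $\pi/2$, to $f_2,\dots,f_n$. Evaluate $Q$ at its value. Then join the result to $f_1$ by one closing spring of rest angle $\pi/2$. This spring is at rest because $Q(a)=0$, and the number of springs is again $n|B|$.

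With the inputs fixed, an infinitesimal motion that preserves all the other angles is determined by the velocity $\dot t$ of the value of the added vertex. The closing spring imposes $Q'(a)\dot t=0$. Since $Q'(a)\ne0$, the Jacobian is invertible.

For each $q_i$, choose a nonzero coordinate to play the role of the zeroth one. Construct the ratios of the other coordinates to it, and then the point $\pm q_i$ as above. Choose the sign of its nominal position to be $+$. The union of these blocks is the required block. ∎

**Proposition 2** (Core network). Let $q_1,\dots,q_s\in S^n$ have algebraic coordinates, and let $\eta>0$. For each integer $\ell\ge1$ there is a spring network, the *core*, with distinct vertices $v_1,\dots,v_s$ and total weight at most $C\ell$. Its rest angles and $C$ do not depend on $\ell$.

Enlarge the core by any vertices and springs, of total weight at most $\ell$, that meet it only in $v_1,\dots,v_s$. Then every admissible state has the following properties.

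(a) After an orthogonal transformation, $d(x_{v_i},q_i)\le\eta$ for all $i$.

(b) If the added springs have zero tension, then all tensions vanish, and after an orthogonal transformation $x_{v_i}=q_i$ for all $i$.

*Proof.* Take a frame and the block $B$ of Lemma 6(a). Let $\rho$ be given by Lemma 5. We may assume $\eta\le\rho$.

Tether each vertex of $B$ to the frame, with a cell $D(e)$ lying within $\eta/2$ of its nominal position. Choose the weights and a common $\delta\le\rho$ by Lemma 4(b), with $\eta/2$ and $\ell+n|B|$ in place of $\eta$ and $\ell$. Decrease $\delta$ so that, for $f$ within $\delta$ of $e$, the points of $\Phi(f)$ are within $\rho$ of nominal and strictly inside their cells $D(f)$. This is possible because it holds at $f=e$. Finally, let the frame weight be $K(n,\delta)$ times the sum of $\ell$ and all weights chosen so far. The total weight is $O(\ell)$.

In an admissible state, Lemma 3 puts $f$ within $\delta$ of $e$, and Lemma 4(b) gives (a).

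Under the hypothesis of (b), Lemma 5 shows that the block and its tethers have zero tension. By Lemma 3 the frame is then orthonormal. Transform the state so that $f=e$, and apply Lemmas 4 and 5 again. They give $x_B=\Phi(e)$, which is the nominal position. ∎

**Theorem 2** (Characterization of intrinsic formations). Let $n\ge2$, $N\ge2$ and $p\in(S^n)^N$. With exogenous agents allowed, the following statements are equivalent.

(a) All inner products $\langle p_i,p_j\rangle$ are algebraic.

(b) Some graph realizes $p$ with $g\equiv1$.

(c) For every $\Lambda\ge0$, one graph strongly realizes $p$ for all $g\in\mathcal G_\Lambda$.

*Proof.* Statement (c) implies (b) by Section 2, and (b) implies (a) by Theorem 1(a).

Assume (a). By Gram–Schmidt orthogonalization, we may suppose that the $p_i$ have algebraic coordinates. Take their core, with $v_i=i$ and nothing added. It determines $p$ by Proposition 2(b), and Proposition 1 gives (c). ∎

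**Remark 1.** The graph in (c) must depend on $\Lambda$. By Theorem 1(b), a graph that works for all gains can only produce patterns supported on two antipodal points.

### 4.3 Step 3: design with the fewest links

Algebraic formations are dense, so Theorem 2 already approximates every formation. To control the number of links, we use many copies of one gate with a fixed set of rest angles. The gate has no linear part at the origin, which lets all copies use the same cells however deep the circuit is.

**Theorem 3** (Optimal number of links). Let $n\ge2$, $\Lambda\ge0$, $N\ge n+1$ and $0<\varepsilon\le\varepsilon_0$. For every $p\in(S^n)^N$ there are a formation $p'$ within $\varepsilon$ of $p$ and a graph with at most

$$C(n,\Lambda)\left(N+\frac{NL}{\log(NL)}\right),\qquad L=\log\frac1\varepsilon,$$

links that strongly realizes $p'$ for all $g\in\mathcal G_\Lambda$. In the worst case over $p$, this bound is optimal up to the constant factor, even for one fixed gain.

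*Proof.* Optimality is Theorem 1(c). The construction has three parts.

**Part 1: choices that depend only on $n$.** Let $\rho$ satisfy Lemma 5 for both the gate and the output block. For each of their vertices, except the result vertex of the gate, fix a tether whose cell $D(e)$ lies within $\rho/2$ of the nominal position.

The result vertex of the gate is nominally at $e_0$. Give it the tether whose cell is the cap of radius $r\in\pi\mathbb Q$ about $e_0$. Choose $r<\rho/2$ so small that the following holds for both blocks when $f=e$.

(∗) Whenever the further inputs are within $2r$ of $e_0$, the points of $\Phi$ are at distance less than $\rho$ from nominal and strictly inside their cells $D(f)$.

For the result vertex of the gate this follows from $2\tan^2(2r)<\tan r$. For the other vertices it follows from continuity. By compactness, (∗) persists for all $f$ within some $\delta\le r$ of $e$. Decrease $\delta$ so that Lemma 4(b) applies to all these tethers with $\eta=r$.

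Fix an integer $b\ge2$ with $h=1/b<\tan r$. Orthonormal bases with algebraic coordinates are dense. By compactness, there is a finite set $\mathcal R$ of such bases for which every point of $S^n$ has the form

$$\Big[e_0'+\sum_{k=1}^nt_ke_k'\Big],\qquad e'\in\mathcal R,\quad0<t_k<h^3. \tag{6}$$

Apply Proposition 2 with $\eta=\delta$. The points $q_i$ are the vectors of all bases in $\mathcal R$, together with the points that represent the constants $h$ and $jh^2$, $0\le j<b$, in each basis. Each later block is assigned to one basis. It uses the corresponding core vertices as its inputs $f$ and as the reference vertices of its tethers.

**Part 2: the circuit.** For a word $w=j_1\cdots j_m$ of digits in $\{0,\dots,b-1\}$, put

$$A(w)=h^2\sum_{i=1}^mj_ih^i,\qquad Y(w)=hA(w).$$

Both vanish on the empty word. Let $s=\lceil\frac12\log_b(NL)\rceil$. Each of the following identities is one gate operation, where juxtaposition of words denotes concatenation:

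$$h^{i+1}=h\cdot h^i+0\cdot0,\qquad A(jw)=h\cdot(jh^2)+h\cdot A(w),$$

$$Y(ww')=h\cdot A(w)+h^s\cdot Y(w')\quad\text{if }w\text{ has length }s.$$

In each basis, compute $h^s$ and the table of all $A(w)$ with $w$ of length at most $s$. This takes at most $s+2b^s=O(\sqrt{NL})$ gates.

Let $J$ be the least positive multiple of $s$ with $\sqrt n\,h^J\le\varepsilon$. Write each $p_i$ in the form (6), and approximate each $t_k$ within $h^J$ by a number $Y(w)$ with $w$ of length $J$. Using the table, each such number costs $J/s=O(1+L/s)$ gates. Feed these $n$ numbers to an output block whose result vertex is agent $i$. The map from $(t_k)$ to the point (6) is 1-Lipschitz, so the resulting point $p_i'$ is within $\varepsilon$ of $p_i$.

The number of blocks is $O(m^*(N,\varepsilon))$. Weight the tether at a vertex $v$ of these blocks by Lemma 4(b), taking for $\ell$ the number of block springs at $v$, including those of later blocks. These numbers sum to at most twice the number of block springs. So the blocks and their tethers have total weight $O(m^*)$. Use this total as the parameter $\ell$ of the core. The whole network then has weight $O(m^*)$, and its rest angles lie in a finite set depending only on $n$.

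**Part 3: correctness.** Consider an admissible state. By Proposition 2(a), after an orthogonal transformation all basis vertices and constants are within $\delta$ of their intended positions. View each block in the coordinates of its own basis. By Lemma 4(b), its vertices are within $\rho$ of nominal, and the result vertex of every gate is within $2r$ of $e_0$. The constants are also within $2r$ of $e_0$. By (∗), conditions (i) and (ii) of Lemma 5 hold for every gate and output block.

Order the blocks so that each comes after those supplying its inputs. The last block satisfies (iii), so it and its tethers have zero tension. Then the preceding block satisfies (iii). By backward induction, all springs outside the core have zero tension.

By Proposition 2(b), all tensions vanish, and in suitable coordinates the bases and constants are exact. Repeating the argument in these coordinates shows that each block sits at $\Phi$ of its inputs. By Lemma 6, the circuit computes exactly the intended numbers, and $x_i=p_i'$. So the network determines $p'$, and Proposition 1 completes the proof. ∎

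## 5 Illustrative examples

The following cases are consequences of the theorems and involve no numerical simulation.

**Case 1** concerns exact shapes on $S^2$. The vertex sets of the Platonic and Archimedean solids, scaled to the unit sphere, have algebraic inner products. So does any set of rational points on the sphere, with or without symmetry. By Theorem 2, each of these is reached almost globally under the unmodified law of [2] on a suitable graph with exogenous agents. In contrast, no graph realizes two agents at an angle of one radian with $g\equiv1$, since $\cos1$ is transcendental.

**Case 2** concerns large groups. For fixed $a>0$ and $\varepsilon=N^{-a}$, we have $m^*(N,\varepsilon)=O(N)$. Any formation can thus be produced with polynomially small error using a bounded number of links and exogenous agents per formation agent.

**Case 3** returns to linear agents driven by an exogenous system, the setting of [7]. Let $a_1,\dots,a_N\in\mathbb R^{n+1}$, $n\ge2$, have algebraic coordinates. Each $a_i$ is a finite sum of unit vectors with algebraic coordinates, because any such vector of length at most 2 is a sum of two. Realize all these unit vectors by Theorem 2, and let $\mathcal M_i$ index those belonging to $a_i$. Then the agents

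$$\dot y_i=-y_i+\sum_{j\in\mathcal M_i}x_j$$

satisfy $y_i\to Ra_i$ for a common $R\in O(n+1)$. This holds for every $y(0)$ and almost every $x(0)$. The target enters only through the choice of connections.

## 6 Conclusion

On spheres of dimension at least two, exogenous agents remove the symmetry restrictions of intrinsic formation control. With constant gain, the formations that a graph can produce almost globally are exactly those with algebraic inner products. The same graph can serve a whole class $\mathcal G_\Lambda$ of gains, and arbitrary formations can be approximated with a number of links of optimal order.

The constants in the construction are large, some agents have high degree, and we have not estimated the convergence rate. The circle is not covered, since the proofs use a direction transverse to a great circle. It also remains to find the least number of exogenous agents when dense graphs are allowed.
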